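\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\N{{\sf N}}
\def\OV{{\sf OV}}
\def\eps{\varepsilon}

\title{Contextual Stochastic Block Models Without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-community contextual stochastic block model, a graph of strength $\lambda^2$ and covariates of strength $\mu^2/\gamma$ have weak recovery threshold $\lambda^2+\mu^2/\gamma=1$. This assumes that the two sources are independent given the labels. We keep the exact law of each source given the labels and drop this assumption. The worst-case threshold is then $\max\{\lambda^2,\mu^2/\gamma\}=1$, both for sparse graphs and for the Gaussian version of the model. Any superlinear amount of conditional mutual information suffices for this collapse. If $\mu/\gamma$ is below a constant and edges between communities have positive probability, the two sources can even be asymptotically independent of each other, although they share their labels.

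Conversely, for average degree above one, recovery above the additive threshold survives a small linear amount of dependence. For certain very sparse graphs with no edges between communities, and with both sources below their own thresholds, the worst-case squared overlap under $Kn$ nats of dependence has exact order $1/(1+\min\{K,\log n\})$.
\end{abstract}

\section{Introduction}

Networks usually come with measurements on their nodes, and a clustering method may use both. The contextual stochastic block model of Deshpande, Montanari, Mossel and Sen \cite{DMMS} gives a precise reason to do so. In that model, the signal strengths of a sparse graph and of high-dimensional covariates \emph{add}. Two sources that are useless separately can therefore reveal the communities together.

The model makes two kinds of assumptions. The first describes each source on its own: the graph is a block model, and the covariates are a Gaussian mixture. The second describes their relation: they are independent given the labels. The second kind is harder to defend. In the motivating example of \cite{DMMS}, the nodes are blogs, the labels are political leanings, and the data are hyperlinks and word counts. Links and words both respond to topic, region and authorship, as well as to politics.

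We ask how much of the additive threshold follows from the first kind of assumption alone. One might expect a good deal of it to survive, since a sparse graph and a dense Gaussian matrix seem unable to duplicate each other's information. Our contributions are as follows.

\begin{description}
\item[Sharp threshold:] Over all joint laws with the prescribed marginals, weak recovery is guaranteed if and only if one source suffices by itself. This holds for every fixed average degree and aspect ratio, and includes the critical cases.
\item[Independent sources:] Suppose that the covariate signal per node is below a constant and that edges between communities have positive probability. We construct a joint law under which the graph and the covariates are asymptotically independent. If each source is at or below its own threshold, then even subexponentially many guesses all miss the labels.
\item[Amount of dependence:] For average degree above one, a small constant amount of dependence per node does not prevent recovery above the additive threshold. We also exhibit parameters, with both sources subcritical, for which no constant amount prevents it. There our first construction is optimal up to constant factors.
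\end{description}

Section \ref{sec:results} states the results and Section \ref{sec:related} discusses earlier work. Section \ref{sec:overview} explains the constructions. The appendices contain complete proofs.

\section{Model and main results}\label{sec:results}

Let $v$ be uniform in $\{\pm1\}^n$. The covariate matrix $B\in\mathbb R^{p\times n}$ has columns
\begin{equation}\label{eq:B}
b_i=\sqrt{\mu/n}\,v_iu+Z_i/\sqrt p ,
\end{equation}
where $u\sim\N(0,I_p/p)$ and $Z_i\sim\N(0,I_p)$ are independent of each other and of $v$. The other source is $X=(X_{ij})_{i<j}$, whose entries are independent given $v$. It is either a sparse graph or its Gaussian version:
\begin{equation}\label{eq:X}
X_{ij}\sim{\sf Bernoulli}\Big(\frac{d+\lambda\sqrt d\,v_iv_j}{n}\Big)
\qquad\text{or}\qquad
X_{ij}\sim\N\Big(\frac{\lambda v_iv_j}{n},\frac1n\Big).
\end{equation}
We refer to the Gaussian version as $d=\infty$, and omit its uninformative diagonal. The parameters $d\in(0,\infty]$, $0\le\lambda\le\sqrt d$ and $\mu\ge0$ are fixed, and $n/p\to\gamma\in(0,\infty)$. For the graph we write $c_{\rm in}=d+\lambda\sqrt d$ and $c_{\rm out}=d-\lambda\sqrt d$.

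Put $R(x,y)=\<x,y\>/n$. An estimator is a possibly randomized map $\hat v(X,B)$ with $\|\hat v\|=\sqrt n$. Its \emph{squared overlap} is $\E R(\hat v,v)^2$. Weak recovery means that this stays bounded away from zero.

\begin{definition}
A \emph{coupling} is a law $Q$ of $(v,X,B)$ under which $(v,B)$ and $(v,X)$ have exactly the laws \eqref{eq:B} and \eqref{eq:X}. For $K\in[0,\infty]$, let
\[
\OV_n(K)=\inf_{Q:\ I_Q(X;B\mid v)\le Kn}\ \sup_{\hat v}\ \E_QR(\hat v,v)^2 .
\]
\end{definition}

The contextual block model is the coupling $P$ under which $X$ and $B$ are independent given $v$. For any coupling, $I_Q(X;B\mid v)$ equals the relative entropy $D(Q\|P)$. Our impossibility results allow the estimator to know $Q$, and our positive results use estimators that do not know it.

We use the following known results.

\begin{theorem}[\cite{Mas,MNS,BGN,Paul,DMMS,LS}]\label{thm:known}
Weak recovery is possible from $X$ alone if $\lambda>1$, and from $B$ alone if $\mu^2>\gamma$. For $1<d\le\infty$, weak recovery under $P$ is possible if $\lambda^2+\mu^2/\gamma>1$ and impossible if $\lambda^2+\mu^2/\gamma<1$.
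\end{theorem}

In the coordinates $(\lambda,\mu/\sqrt\gamma)$, the impossible region under $P$ is a quarter disc. Without conditional independence it becomes the whole unit square.

\begin{theorem}\label{thm:square}
Suppose $\lambda\le1$ and $\mu^2\le\gamma$. There is a sequence $\omega_n\to\infty$ with the following property. For all large $n$ and every integer $1\le m\le\omega_n$, some coupling $Q$ satisfies
\[
I_Q(X;B\mid v)\le2mn,\qquad \sup_{\hat v}\E_QR(\hat v,v)^2\le\frac2m .
\]
If $\mu^2<\gamma$, one can take $\omega_n=c\log n$ for a constant $c>0$.

Consequently, for all parameter values and every sequence $K_n\to\infty$,
\[
\liminf_{n\to\infty}\OV_n(K_n)>0\quad\text{if and only if}\quad\max\{\lambda^2,\mu^2/\gamma\}>1 .
\]
\end{theorem}

These couplings hide $v$ among $m$ partitions that the two sources share. The next example is of a different nature: the sources show no common structure at all.

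\begin{theorem}\label{thm:indep}
Suppose $\lambda<\sqrt d$ and $K>0$. There is $s=s(\lambda,d,K)>0$ such that, whenever $\mu/\gamma<s$, there are couplings with $I(X;B\mid v)\le Kn$ and the following properties.
\begin{enumerate}
\item[(a)] The total variation distance between the law of $(X,B)$ and the product of its marginals tends to zero.
\item[(b)] Suppose also that $\lambda\le1$ and $\mu^2\le\gamma$. Then, for any family of $e^{o(n)}$ estimators $\hat v_j$, we have $\max_j|R(\hat v_j,v)|\to0$ in probability.
\end{enumerate}
For $\lambda\le1$ and $2\le d\le\infty$, the constant $s$ can be chosen to depend on $K$ only.
\end{theorem}

For $d\ge2$ and every $\gamma$, part (b) covers points outside the quarter disc. For $\gamma>s^{-2}$ it covers the entire square. We have not optimized $s$. Part (a) also applies when $\lambda>1$ and $\sqrt\gamma<\mu<s\gamma$. In that case each source weakly recovers $v$, and yet no test can tell $(X,B)$ from two data sets with unrelated labels.

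In the other direction, a linear amount of dependence is necessary.

\begin{theorem}\label{thm:robust}
Suppose $1<d\le\infty$ and $\lambda^2+\mu^2/\gamma>1$. There are constants $K_0,c>0$ and an estimator whose squared overlap is at least $c$, for all large $n$, under every coupling with $I(X;B\mid v)\le K_0n$.
\end{theorem}

Our last result shows that a linear amount is not always sufficient. For $d\le1$, define
\[
w(d)=\sqrt{\frac2\pi}\sum_{\ell\ge1}\frac{e^{-d\ell}(d\ell)^{\ell-1}}{\ell!\,\sqrt\ell}.
\]

\begin{theorem}\label{thm:rate}
Consider the graph with $\lambda^2=d\le1$, so that $c_{\rm out}=0$. Suppose that
\begin{equation}\label{eq:width}
1+\sqrt\gamma\,w(d)<\sqrt{1+\mu}.
\end{equation}
There are $c>0$ and an estimator whose squared overlap is at least $c/(1+\min\{K,\log n\})$, for all large $n$, under every coupling with $I(X;B\mid v)\le Kn$.

Condition \eqref{eq:width} holds for some parameters with $\lambda<1$ and $\mu^2<\gamma$. For these, uniformly in $K\in[0,\infty]$,
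\[
\OV_n(K)\asymp\frac1{1+\min\{K,\log n\}} .
\]
\end{theorem}

Thus the rate in Theorem \ref{thm:square} cannot be improved in general, and neither can the bound $m\le c\log n$. At these parameters each source alone gives squared overlap $O(n^{-1/5})$, by Lemma \ref{lem:replicas} below, while every coupling gives at least $c/\log n$. In particular, neither source can be simulated from the other with the correct law given $v$. So Theorem \ref{thm:square} cannot be explained by one source being a noisy copy of the other.

We do not determine the exact threshold at a fixed $K\in(0,\infty)$ for general $d$ and $\gamma$. The estimators in Theorems \ref{thm:robust} and \ref{thm:rate} take exponential time.

\section{Related work}\label{sec:related}

The additive threshold was predicted in \cite{DMMS}, and proved there for the Gaussian model and in the limit of large degree. Lu and Sen \cite{LS} proved it at fixed degree. Extensions to several graphs and views appear in \cite{MN,GHL,YSL}. All of these take the sources to be independent given the latent variables. Robustness of the block model threshold has been studied for monotone adversaries \cite{MPW} and for edge corruptions \cite{DDNS}. Those adversaries change the law of the graph given the labels, which ours may not do.

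Minimizing over joint laws with fixed source--target marginals is the basis of the information decomposition of Bertschinger et al.\ \cite{BROJA}. In decision theory, de Oliveira, Ishii and Lin \cite{OIL} show that with two states and two actions, the best single source is optimal against the worst correlation. Here the state has $2^n$ values, and Theorem \ref{thm:rate} shows that the best single source can be polynomially worse than a combination.

Independent signals about one binary state were characterized by He, Sandomirskiy and Tamuz \cite{HST}; see also \cite{GKRS}. Each step of the construction for Theorem \ref{thm:indep} solves a problem of that type. Its conclusion is in the spirit of quiet planting \cite{KZ}. Hiding the truth among equally plausible alternatives is the usual reason for list decoding in robust statistics \cite{CSV}. The concentration argument for many orthogonal vectors in Theorem \ref{thm:rate} follows an idea of Subag \cite{Sub}.

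\section{Proof overview}\label{sec:overview}

For Theorem \ref{thm:square}, we would like $m$ nearly orthogonal labelings, each of which could have generated both sources. Planting $m$ partitions would alter the marginals. Instead we draw $m$ posterior samples from each source, which gives two $n\times m$ arrays of signs. Below the thresholds, the arrays have almost the same row counts. They must be made exactly equal, since a small mismatch could reveal which column is the true one. The covariates supply many rows whose entries are fair coins. Rearranging those entries corrects the counts without changing the law of any column.

For Theorem \ref{thm:indep}, note that $B$ depends on $v$ only through one noisy score per node. We draw the scores \emph{independently of $X$}. We then sample $v$ from its posterior given $X$, one node at a time, using the scores as part of the randomness. This keeps the law of $(v,X)$ exact. The work lies in making the scores look like the output of a memoryless Gaussian channel with input $v$. Large scores must be very reliable, whereas some nodes have almost no freedom left.

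For Theorems \ref{thm:robust} and \ref{thm:rate}, we find failure events that are exponentially unlikely under a reference law. A bound on relative entropy then transfers the conclusion to the coupling.

\appendix

\section{Preliminaries}

Constants $c,C>0$ do not depend on $n$, which is always taken large. Logarithms are natural. For two laws $Q,Q'$ and an event $E$, data processing gives
\begin{equation}\label{eq:entropy}
Q(E)\log\frac1{Q'(E)}\le D(Q\|Q')+\log2 .
\end{equation}

For the covariates, set
\begin{equation}\label{eq:xi}
s(u)=\mu p\|u\|^2/n,\qquad \xi_i=\sqrt p\,\<b_i,u\>/\|u\| .
\end{equation}
Given $(u,v)$, the $\xi_i$ are independent $\N(\sqrt{s(u)}\,v_i,1)$ variables, and the components of the $b_i$ orthogonal to $u$ are independent noise. Hence, given $(u,B)$, the labels are independent with means $\tanh(\sqrt{s(u)}\,\xi_i)$.

We use a standard form of the second moment method. Suppose that, given a latent variable $\theta$, data $Y$ have density $L_\theta$ with respect to a law $P_0$. Let $\theta,\theta'$ be independent posterior samples given $Y$. For any function $f(\theta,\theta',Y)$ with values in $[0,1]$,
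\begin{equation}\label{eq:second}
\E f\le2\big(\E_0[L_\theta L_{\theta'}f]\big)^{1/2}.
\end{equation}
Under $\E_0$, the three variables are independent, $Y\sim P_0$, and $\theta,\theta'$ follow the prior. To see this, let $\bar L$ be the prior mean of $L_\theta$. The triple has density $L_\theta L_{\theta'}/\bar L$, and $\P(\bar L\le\eta)\le\eta$. So $\E f\le\eta+\eta^{-1}\E_0[L_\theta L_{\theta'}f]$, and we optimize over $\eta$. Below, $P_0$ is the law of the relevant source with zero signal.

\begin{lemma}\label{lem:replicas}
Suppose $\lambda\le1$ and $\mu^2\le\gamma$. Let $Y$ be $X$ or $B$, and let $k=\sum_iv_i$. Let $R$ be the overlap of two independent posterior samples of $v$, given either $Y$ or $(Y,k)$. For each $\eps>0$ there is $c>0$ with $\P(|R|\ge\eps)\le e^{-cn}$. If $\mu^2<\gamma$, then also $\E R^2\le2n^{-2/5}$.
\end{lemma}

\begin{proof}
First condition on $Y$ only. For the graph,
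\[
\E_{P_0}L_vL_{v'}=\prod_{i<j}\Big(1+\frac{\lambda^2v_iv_jv_i'v_j'}{n-d}\Big)\le Ce^{nR(v,v')^2/2}.
\]
For the Gaussian version the left side is $\exp(\lambda^2\sum_{i<j}v_iv_jv_i'v_j'/n)$, which satisfies the same bound.

For $B$, take $\theta=(u,v)$, so that $\E_{P_0}L_\theta L_{\theta'}=\exp(\mu p\<u,u'\>R)$. Restrict to $\|u\|^2,\|u'\|^2\le1+\eta$. Each posterior sample has the prior as its marginal law, so this excludes probability at most $e^{-cn}$. Averaging over the direction of $u$ gives the bound $e^{\kappa nR^2/2}$, with $\kappa=(1+\eta)^2\mu^2p/n$. For small $\eta$ we have $\kappa\le1+\eps^2/12$. If $\mu^2<\gamma$, we have $\kappa\le1$ with $\eta$ independent of $\eps$.

Under the prior, $\P(R=r)\le\exp(-n(r^2/2+r^4/12))$. In all cases, \eqref{eq:second} now gives
\[
\P(|R|\ge\eps)\le q:=C\sqrt n\,e^{-n\eps^4/48}+e^{-cn}.
\]

Next condition on $(Y,k)$. The values of $k$ with posterior probability at most $\zeta$ given $Y$ contribute at most $(n+1)\zeta$. The others contribute at most $q/\zeta$. The bound therefore becomes $2\sqrt{(n+1)q}$. For the last claim, take $\eps=n^{-1/5}$.
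\end{proof}

Since $\E R^2=n^{-2}\E\|\E[vv^{\sf T}\mid Y]\|_F^2$, any estimator based on $Y$ has squared overlap at most $(\E R^2)^{1/2}$.

\section{Proof of Theorem \ref{thm:square}}

Let $\delta_n$ be the larger of the values of $\E R^2$ for posterior samples given $(X,k)$ and given $(B,k)$. Then $\delta_n\ge1/n$, and $\delta_n\to0$ by Lemma \ref{lem:replicas}. Put $\omega_n=\log(1/\delta_n)/(4C_1)$, where $C_1$ is chosen below. If $\mu^2<\gamma$, then $\omega_n\ge c\log n$. Fix $m\le\omega_n$.

\subsection{Two arrays}

Write $g_i=\sqrt{s(u)}\,\xi_i$. The law of $v$ given $(u,B)$ can be generated as follows. Independently declare each node $i$ \emph{free} with probability $1-|\tanh g_i|$, which is at least $e^{-2|g_i|}$. Give the free nodes fair random signs, and give every other node the sign of $g_i$. We regard the free set as an additional latent variable.

Draw $k$ with the law of $\sum_iv_i$. Given $k$, do the following two things independently.
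\begin{enumerate}
\item Draw $X$ given $k$, and then independent posterior samples $\sigma^1,\dots,\sigma^m$ of the labels given $(X,k)$.
\item Draw $B$ given $k$, and then independent posterior samples $(u^a,\tau^a,F^a)$, $a\le m$, of the direction, the labels and the free set given $(B,k)$.
\end{enumerate}
Each of $(\sigma^a,X)$ and $(u^a,\tau^a,F^a,B)$ has its law under the model. View $\sigma$ and $\tau$ as $n\times m$ arrays. All their columns sum to $k$.

Let $F=\bigcap_aF^a$. For $x\in\{\pm1\}^m$, let $N^\sigma(x)$ and $N^\tau(x)$ count the rows equal to $x$. Let $N^\tau_F(x)$ count those rows of $\tau$ with index in $F$.

\begin{lemma}\label{lem:counts}
The event $S=\{N^\tau_F(x)+N^\sigma(x)-N^\tau(x)\ge0\text{ for all }x\}$ has probability $1-O(\delta_n^{1/4})$.
\end{lemma}

\begin{proof}
For $T\subseteq[m]$, put $R^\sigma_T=n^{-1}\sum_i\prod_{a\in T}\sigma_i^a$. Then
\[
N^\sigma(x)=n2^{-m}\sum_TR^\sigma_T\prod_{a\in T}x_a ,
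\]
and likewise for $\tau$. The terms with $|T|\le1$ agree for the two arrays. For $|T|\ge2$,
\[
\E(R_T^\sigma)^2=n^{-2}\sum_{i,j}\E\big[\E(v_iv_j\mid X,k)^{|T|}\big]\le\delta_n ,
\]
and the same holds for $\tau$. Hence
\begin{equation}\label{eq:disc}
\E\max_x|N^\sigma(x)-N^\tau(x)|\le2n\sqrt{\delta_n}.
\end{equation}

Let $g^a$ be the vector $g$ computed from $(u^a,B)$. For a suitable constant $C_0$, outside an event of probability $O(m/n^2)$, every $a$ satisfies
\[
\sum_i|g_i^a|\le C_0n,\qquad \P\Big(\sum_iv_i=k\,\Big|\,u=u^a,B\Big)\ge n^{-3}.
\]
The first bound follows from Gaussian concentration. The second holds because $k$ takes $n+1$ values. Fix such $(B,k,u^1,\dots,u^m)$. The pairs $(\tau^a,F^a)$ then follow the product law described above, conditioned on an event of probability at least $n^{-3m}$.

At least $n/2$ nodes have $\sum_a|g_i^a|\le2C_0m$. Under the product law, each of them independently lies in $F$ and has row $x$ with probability at least
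\[
2^{-m}e^{-4C_0m}\ge4e^{-C_1m},\qquad C_1=4C_0+\log8 .
\]
By the Chernoff bound, $\min_xN^\tau_F(x)\ge ne^{-C_1m}$ except with conditional probability at most $2^mn^{3m}\exp(-ne^{-C_1m}/4)$. Since $e^{C_1m}\le\delta_n^{-1/4}\le n^{1/4}$, this probability is $O(1/n)$. Markov's inequality applied to \eqref{eq:disc} finishes the proof.
\end{proof}

\subsection{The coupling}

On $S$, replace the rows of $\tau$ in $F$ by a uniformly random arrangement of rows with counts $N^\tau_F+N^\sigma-N^\tau$. These counts have the same total and the same column sums as $N_F^\tau$. Off $S$, change nothing. Call the resulting array $\tilde\tau$. On $S$ it has the same row counts as $\sigma$.

Draw $a_*$ uniformly from $[m]$, independently of the above, and set $v=\tilde\tau^{a_*}$. On $S$, let $\pi$ be a uniformly random permutation of the nodes that carries $\sigma$ to $\tilde\tau$, chosen independently of $a_*$. Off $S$, let $\pi$ be a uniformly random permutation that carries $\sigma^{a_*}$ to $v$. Let $X'$ be $X$ relabeled by $\pi$, and let $Q$ be the law of $(v,X',B)$.

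\paragraph{The covariate marginal.}
Condition on $(X,\sigma)$, on $B$, $k$, all $u^a$ and all $F^a$, and on the rows of $\tau$ outside $F$. This fixes the sum of each column over $F$. The columns of $\tau$ on $F$ are then independent and uniform subject to these sums, so its rows in $F$ are exchangeable. The replacement rule is invariant under permutations of $F$. Thus the rows of $\tilde\tau$ in $F$ are exchangeable too, with the same column sums. Each column $\tilde\tau^a$ therefore has the same conditional law as $\tau^a$. So $(v,B)$ has law \eqref{eq:B}.

\paragraph{The other marginal.}
The pair $(v,X')$ is a relabeling of $(\sigma^{a_*},X)$, which has law \eqref{eq:X}. The law of $(v,X')$ is also invariant under relabeling. Indeed, applying a fixed permutation to the nodes in step 2 preserves the law of that step, and it applies the same permutation to $(v,X')$. Two invariant laws that induce the same law on orbits are equal. Hence $Q$ is a coupling.

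\paragraph{Dependence.}
Given $N^\sigma$, which determines $k$, the pair $(X,\sigma)$ is independent of $(B,\tilde\tau,a_*,1_S)$. So $X'$ and $B$ are independent given $W=(N^\sigma,\tilde\tau,a_*,1_S)$. Since $W$ determines $v$,
\[
I(X';B\mid v)\le H(W)\le2mn\log2+\log(2m)\le2mn .
\]

\paragraph{Overlap.}
On $S$, the index $a_*$ is independent of $(X',B,\tilde\tau)$. Also on $S$, the normalized Gram matrix of the columns of $\tilde\tau$ equals $\Gamma=(R(\sigma^a,\sigma^b))_{a,b}$. We have $\E\|\Gamma-I\|_F\le m\sqrt{\delta_n}$. Every estimator therefore satisfies
\[
\E_QR(\hat v,v)^2\le\frac{\E\|\Gamma\|_{\rm op}}m+\P(S^c)\le\frac1m+O(\delta_n^{1/4})\le\frac2m .
\]

For the last assertion of the theorem, take $m=\lfloor\min\{K_n/2,\omega_n\}\rfloor$ inside the square. Outside the square, a single-source estimator from Theorem \ref{thm:known} works under every coupling. \qed

\section{Proof of Theorem \ref{thm:indep}}

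\subsection{A sign-symmetric source}

Let $\Sigma_{ij}=v_iv_jJ_{ij}$, where the $J_{ij}=J_{ji}$, $i<j$, are i.i.d.\ and independent of $v$. In the Gaussian version, take $J_{ij}\sim\N(\lambda/n,1/n)$ and $X=\Sigma$. For the graph, let $J_{ij}$ equal $+1$ or $-1$ with probabilities $c_{\rm in}/n$ and $c_{\rm out}/n$, and $0$ otherwise. Then $X_{ij}=1\{\Sigma_{ij}=1\}$ has law \eqref{eq:X}.

Let $q$ be the density or mass function of $J_{ij}$. Define
\[
H_j=\frac12\sum_{i\ne j}\log\frac{q(J_{ij})}{q(-J_{ij})},\qquad U_j=1+e^{2|H_j|}.
\]
Given $\Sigma$ and all the other labels, each value of $v_j$ has probability at least $1/U_j$.

We have $\E e^{-2H_j}=1$. In the Gaussian version $\E e^{2H_j}\le e^{4\lambda^2}$. For the graph,
\[
\log\E e^{2H_j}\le\frac{(c_{\rm in}-c_{\rm out})^2(c_{\rm in}+c_{\rm out})}{c_{\rm in}c_{\rm out}}=\frac{8\lambda^2}{1-\lambda^2/d}.
\]
So $\E U_j\le M:=2+\exp(8\lambda^2/(1-\lambda^2/d))$ in both cases. For $\lambda\le1$ and $d\ge2$, we use $M=2+e^{16}$ instead.

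The same product formula shows that $\E U_j^2$ is bounded. Deleting the term $J_{12}$ from $H_1$ and $H_2$ makes $U_1,U_2$ independent and changes each by $o(1)$ in $L^2$. Hence ${\rm Cov}(U_1,U_2)\to0$.

Let $\nu=\frac12\N(s,s)+\frac12\N(-s,s)$. Choose $s>0$ so small that two conditions hold for $h\sim\nu$. First,
\begin{equation}\label{eq:small}
2M\,\E(e^{2|h|}-1)<1 .
\end{equation}
Second, every random $y\in\{-1,0,1\}$ with $\P(y\ne0)\le\E\tanh|h|$ has entropy at most $K$. This choice depends only on $M$ and $K$.

\subsection{Scores independent of the source}

\begin{lemma}\label{lem:scores}
The pair $(v,\Sigma)$ can be extended by a random vector $h\in\mathbb R^n$ such that:
\begin{enumerate}
\item[(i)] $h\sim\nu^{\otimes n}$ is independent of $\Sigma$;
\item[(ii)] $(v,h)$ is within total variation distance $o(1)$ of $(v,\,sv+\sqrt s\,Z)$, where $Z\sim\N(0,I_n)$ is independent of $v$;
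\item[(iii)] $I(\Sigma;h\mid v)\le Kn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\Sigma$ from its marginal law. We label the nodes one at a time. Let $V$ be the set of unlabeled nodes. For $j\in V$, let $\theta_j$ be the posterior mean of $v_j$ given $\Sigma$ and the labels assigned so far, and put $a_j=1-|\theta_j|$.

Let $r_0=\lfloor n^{1/3}\rfloor$. Call the current step \emph{active} if $|V|>r_0$ and the average of $1/a_j$ over $V$ is at most $M$. In an active step, define for $t\ge0$
\[
\alpha(t)=\frac{1-\tanh t}{2M},\qquad
f(t)=\frac{|\{j\in V:a_j\ge\alpha(t)\}|}{|V|},\qquad
\beta_j(t)=\frac{\tanh t}{f(t)}\,1\{a_j\ge\alpha(t)\}.
\]
Markov's inequality gives $f(t)\ge(1+\tanh t)/2$. Hence $\beta_j(t)\in[0,1]$, and by construction
\begin{equation}\label{eq:avg}
\frac1{|V|}\sum_{j\in V}\beta_j(t)=\tanh t .
\end{equation}
Let $\eps_j=\int\beta_j(|h|)\,\nu({\rm d}h)$. Bound the indicator by $a_j/\alpha(t)$, and use $f\ge1/2$ and \eqref{eq:small}. This gives
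\begin{equation}\label{eq:room}
\eps_j\le4Ma_j\,\E\frac{\tanh|h|}{1-\tanh|h|}=2Ma_j\,\E(e^{2|h|}-1)<a_j .
\end{equation}
In an inactive step, set $\beta_j=0$ and $\eps_j=0$.

The step itself is as follows. Choose $j$ uniformly in $V$, and draw a fresh $h_j\sim\nu$. With probability $\beta_j(|h_j|)$, \emph{copy} the score by setting $v_j={\rm sign}(h_j)$. Otherwise draw $v_j$ as a fresh sign with mean $\theta_j/(1-\eps_j)$. This mean lies in $[-1,1]$ by \eqref{eq:room}.

Given the past and $j$, the label $v_j$ has mean $\theta_j$, because $\nu$ is symmetric. By the chain rule, $(v,\Sigma)$ has its original law, and the order $\pi$ of the nodes is uniform and independent of it. The scores are fresh draws, so $h$ is independent of $(\Sigma,\pi)$. This proves (i).

For (iii), let $y_j={\rm sign}(h_j)$ if the score is copied, and $y_j=0$ otherwise. Given the past and $j$, the variables $h_j,y_j,v_j$ form a Markov chain. By \eqref{eq:avg}, each step copies with probability at most $\E\tanh|h|$. The chain rule and our choice of $s$ give
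\[
I(\Sigma;h\mid v)\le I(\Sigma,\pi,v;h)=I(v;h\mid\Sigma,\pi)=\sum_{\rm steps}I(v_j;h_j\mid{\rm past},j)\le Kn .
\]

For (ii), we first show that the first $n-r_0$ steps are all active with probability $1-o(1)$. When $r$ nodes remain, let $\mathcal F_r$ be generated by $\Sigma$ and by the order and labels so far. Let $\bar U_r$ be the average of $U_j$ over the remaining nodes, and put $Y_r=\E[\bar U_r\mid\mathcal F_r]$.

Conditional Jensen gives $1/a_j\le\E[U_j\mid\mathcal F_r]/2$. So a step with $r>r_0$ is active whenever $Y_r\le2M$. The next node is uniform and independent of $(v,\Sigma)$. Hence $Y_r$ is a martingale as $r$ decreases, with mean at most $M$. By Doob's inequality,
\[
\P\Big(\max_{r\ge r_0}Y_r>2M\Big)\le\frac{{\rm Var}(\bar U_{r_0})}{M^2}\le\frac{\E U_1^2/r_0+|{\rm Cov}(U_1,U_2)|}{M^2}\to0 .
\]

Put $z_j=v_jh_j$. Consider an active step, and condition on the past but not on the choice of $j$. Then $|z_j|=|h_j|$, and \eqref{eq:avg} shows that ${\rm sign}(z_j)$ has mean $\tanh t$ given $|z_j|=t$. This says exactly that $z_j\sim\N(s,s)$. In an inactive step, $z_j\sim\nu$.

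The construction is invariant under relabeling the nodes, so $z$ is exchangeable. Up to total variation $o(1)$, it is therefore a uniform shuffle of $n-r_0$ draws from $\N(s,s)$ and $r_0$ draws from $\nu$, all independent.

Let $\chi=\chi^2(\nu\|\N(s,s))$, which is finite. Let $T,T'$ be independent uniform subsets of $[n]$ of size $r_0$. The $\chi^2$ divergence of the shuffle from $\N(s,s)^{\otimes n}$ equals
\[
\E(1+\chi)^{|T\cap T'|}-1\le(1+\chi r_0/n)^{r_0}-1\to0 .
\]
Here we compared sampling without replacement to sampling with replacement.

Finally, the construction is invariant under changing the signs of $v_i$, $h_i$ and all $\Sigma_{ij}$ together, for any fixed $i$. This operation fixes $z$. So $v$ is uniform and independent of $z$, which proves (ii).
\end{proof}

\subsection{The coupling, and part (a)}

By Lemma \ref{lem:scores}(ii), we can generate $h^\circ$ from $(v,h)$ and fresh randomness so that $h^\circ\sim\N(sv,sI_n)$ given $v$, and $\P(h^\circ\ne h)\to0$.

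Draw $u\sim\N(0,I_p/p)$ independently. If $s(u)\le s$, set
\[
\xi_i=\frac{\sqrt{s(u)}}s\,h_i^\circ+\sqrt{1-\frac{s(u)}s}\;Z_i',
\]
with fresh standard normal variables $Z_i'$. Complete $B$ as in \eqref{eq:xi}, using fresh noise orthogonal to $u$. If $s(u)>s$, draw $B$ afresh from \eqref{eq:B} given $(u,v)$. This second case has probability at most $e^{-cn}$, since $\mu/\gamma<s$.

Both marginals are exact, so we have a coupling. Data processing gives $I(X;B\mid v)\le I(\Sigma;h\mid v)\le Kn$.

Define $\tilde B$ by the same recipe and the same noise, with $h$ in place of $h^\circ$. When $s(u)>s$, draw $\tilde B$ afresh from the law of $B$ given $u$ alone. By Lemma \ref{lem:scores}(i), $(u,\tilde B)$ has the law of $(u,B)$, and $(u,h,\tilde B)$ is independent of $X$. Since $\P(B\ne\tilde B)\to0$, part (a) follows.

\subsection{Part (b)}

It suffices to prove the statement for the data $(X,\tilde B)$.

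\begin{lemma}\label{lem:joint}
Suppose $\lambda\le1$ and $\mu^2\le\gamma$. Let $v,v'$ be independent posterior samples given $(X,\tilde B)$. For each $\eps>0$ there is $c>0$ with $\P(|R(v,v')|\ge\eps)\le e^{-cn}$.
\end{lemma}

\begin{proof}
Let $\kappa(\cdot\mid X,h)$ be the conditional law of the labels given $(X,h)$. For fixed $h,h'$, draw $X$ from its marginal law, and then independently draw $v\sim\kappa(\cdot\mid X,h)$ and $v'\sim\kappa(\cdot\mid X,h')$. Let $\Psi(h,h')$ be the probability that $|R(v,v')|\ge\eps$.

If $h,h'$ are independent with law $\nu^{\otimes n}$, this produces two independent posterior samples given $X$. In that case Lemma \ref{lem:replicas} gives
\begin{equation}\label{eq:psi}
\E\Psi(h,h')\le e^{-c_1n}.
\end{equation}
Now let $(u,h)$ and $(u',h')$ instead be independent posterior samples given $\tilde B$. Because $X$ is independent of $(u,h,\tilde B)$, the probability in the lemma equals $\E\Psi(h,h')$ for this pair.

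Fix a small $\delta>0$. Call $u$ \emph{regular} if $s(u)\le s$ and $n\,s(u)^2\le(1+\delta^2/4)p$. Since $\mu^2\le\gamma$, both $u$ and $u'$ are regular except with exponentially small probability. For regular $u$, the law of $h$ given $(u,\tilde B)$ depends only on $u$ and the projections $\xi$ from \eqref{eq:xi}. Let $\bar\Psi(\xi,\xi')$ be the resulting average of $\Psi$ for given $u,u'$.

Apply \eqref{eq:second} with latent variable $u$ and
\[
L_u=\prod_ie^{-s(u)/2}\cosh\big(\sqrt{s(u)}\,\xi_i\big).
\]
It remains to show that $\E_0[L_uL_{u'}\bar\Psi;\ u,u'\text{ regular}]$ is exponentially small. Let $t$ be the cosine of the angle between $u$ and $u'$. Under $P_0$, the pairs $(\xi_i,\xi_i')$ are i.i.d.\ pairs of standard normal variables with correlation $t$.

For $|t|\ge\delta$, we use
\[
\E_{P_0}L_uL_{u'}=\cosh\big(t\sqrt{s(u)s(u')}\big)^n\le e^{(1+\delta^2/4)pt^2/2}.
\]
The prior density of $t$ is at most $C\sqrt p\,e^{-(p-3)(t^2/2+t^4/4)}$. So this range contributes at most $C\sqrt p\,e^{-p\delta^4/8}$.

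For $|t|<\delta$, let $\Lambda_t$ be the density of $n$ standard normal pairs with correlation $t$, relative to $n$ uncorrelated pairs. Then
\[
\E_{P_0}[L_uL_{u'}\bar\Psi]=\E_*[\Lambda_t\bar\Psi].
\]
Under $\E_*$, the vectors $\xi,\xi'$ are independent and have their model laws given $u$ and $u'$. The associated $h,h'$ are then independent with law $\nu^{\otimes n}$. So $\E_*\bar\Psi^2\le e^{-c_1n}$, by \eqref{eq:psi}.

The quantity $\E_*\Lambda_t^2$ is the $n$-th power of a two-dimensional integral. By dominated convergence, that integral tends to $1$ as $t\to0$, uniformly over $s(u),s(u')\le s$. Choose $\delta$ so that $\E_*\Lambda_t^2\le e^{c_1n/2}$ for $|t|<\delta$. By Cauchy--Schwarz, this range contributes at most $e^{-c_1n/4}$.
\end{proof}

Fix the data and a vector $x$ of norm $\sqrt n$. Let $q$ be the posterior probability of $\{v:|R(x,v)|\ge\eps\}$. For two posterior samples conditioned to lie in this set,
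\[
\E R(v,v')^2=\|\E\,vv^{\sf T}/n\|_F^2\ge\eps^4 .
\]
So they have $|R(v,v')|\ge\eps^2/2$ with probability at least $\eps^4/2$. Uniformly in $x$, this gives
\[
q^2\le2\eps^{-4}\,\P\big(|R(v,v')|\ge\eps^2/2\ \big|\ X,\tilde B\big).
\]
By Lemma \ref{lem:joint} and Jensen's inequality, every estimator has $\P(|R(\hat v(X,\tilde B),v)|\ge\eps)\le e^{-cn}$, with the same $c$. A union bound proves (b). \qed

\section{Proof of Theorem \ref{thm:robust}}

If $\mu=0$, then $\lambda>1$ and we use $X$ alone. Assume $\mu>0$. We work under $P$ until the last step.

Given $v$, the rows of $B$ are i.i.d.\ $\N(0,(I+\mu vv^{\sf T}/n)/p)$. Split them into $B_1$, with $p_1=\lfloor(1-\alpha)p\rfloor$ rows, and $B_2$. Let $Z'$ be a fresh $p_1\times n$ matrix with i.i.d.\ $\N(0,1/p)$ entries. After rescaling, $B_1+\zeta Z'$ follows \eqref{eq:B} with parameters $\mu'=\mu/(1+\zeta^2)$ and $\gamma'=\gamma/(1-\alpha)$. Choose $\alpha,\zeta>0$ so that $\lambda^2+\mu'^2/\gamma'>1$.

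By Theorem \ref{thm:known}, there are $\eps>0$ and an estimator $\phi(X,B_1+\zeta Z')$ with $\P(|R(\phi,v)|\ge\eps)\ge3\eps$. Call this event a success. Call $(v,X)$ \emph{good} if success has conditional probability at least $2\eps$. Then $\P(\text{good})\ge\eps$.

Fix a good pair, and let $f(b)$ be the probability of success given also $B_1=b$. Then $\P(f(B_1)\ge\eps)\ge\eps$. Cauchy--Schwarz, applied to a shift of $Z'$, gives
\[
f(b')\ge f(b)^2\exp\big(-p\|b-b'\|_F^2/\zeta^2\big).
\]
Fix any $r>0$. By Gaussian concentration, $B_1$ is within Frobenius distance $r$ of $\{f\ge\eps\}$ except with exponentially small probability. So for each $\eta>0$, we have $f(B_1)\ge e^{-\eta n}$ except with probability $e^{-c(\eta)n}$, uniformly over good pairs.

Run $\phi$ independently $\lceil e^{2\eta n}\rceil$ times, with fresh $Z'$ each time. Let $\hat v$ be the output $x$ that maximizes $\|B_2x\|$. If $f(B_1)\ge e^{-\eta n}$, some run succeeds except with probability $\exp(-e^{\eta n})$.

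Given $v$, the matrix $B_2$ is independent of these outputs. For each output $x$,
\[
p\|B_2x\|^2/n\sim\big(1+\mu R(x,v)^2\big)\chi^2_{p-p_1}.
\]
Choose $\kappa>0$ with $(1+\mu\eps^2)(1-\kappa)\ge(1+\mu\eps^2/2)(1+\kappa)$. Then choose $\eta$ small. By a union bound, all these $\chi^2$ variables are within a factor $1\pm\kappa$ of their mean, except with exponentially small probability. It follows that the event
\[
E=\{(v,X)\text{ is good},\ R(\hat v,v)^2<\eps^2/2\}
\]
satisfies $P(E)\le e^{-cn}$.

Now let $Q$ be a coupling with $D(Q\|P)\le K_0n$. Adjoining the randomness of the estimator does not change this divergence. For $K_0=c\eps/4$, inequality \eqref{eq:entropy} gives $Q(E)\le\eps/2$. The law of $(v,X)$ is the same under $Q$ and $P$, so $Q(\text{good})\ge\eps$. Hence $\E_QR(\hat v,v)^2\ge\eps^3/4$. \qed

\section{Proof of Theorem \ref{thm:rate}}

\subsection{The estimator}

Let $T$ be the set of vectors in $\{\pm1/\sqrt n\}^n$ that are constant on each component of the graph. Since $c_{\rm out}=0$, we have $v/\sqrt n\in T$. Put
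\[
\eta=\tfrac14\big(\sqrt{1+\mu}-1-\sqrt\gamma\,w(d)\big),\qquad b=2+\sqrt\gamma+\sqrt\mu,\qquad\delta=\min\Big\{\frac12,\frac\eta{4b}\Big\}.
\]
Let $S=\{x\in T:\|Bx\|\ge\sqrt{1+\mu}-\eta\}$.

Start with the subspace $V=\{0\}$, and write $\Pi_V$ for the orthogonal projection onto it. As long as some $x\in S$ has $\|\Pi_Vx\|\le\delta$, replace $V$ by the span of $V$ and $x$. At the end, output a uniformly random vector of norm $\sqrt n$ in $V$, or an arbitrary one if $V=\{0\}$.

Under any coupling, with probability $1-o(1)$, we have $\|B\|_{\rm op}\le b$ and $v/\sqrt n\in S$. This uses only the law of $(v,B)$, under which $\|Bv\|^2/n\to1+\mu$. On that event $\|\Pi_Vv\|^2\ge\delta^2n$. The conditional squared overlap is then at least $\delta^2/\dim V$.

\subsection{The dimension of $V$}

Let $\mathcal C(i)$ be the component of node $i$. For $g\sim\N(0,I_n)$,
\[
\E_g\max_{x\in T}\<g,x\>=\sqrt n\,w_n,\qquad w_n=\sqrt{\frac2\pi}\,\frac1n\sum_i|\mathcal C(i)|^{-1/2}.
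\]
Each community carries an Erd\H os--R\'enyi graph of average degree $d+o(1)$. The fraction of nodes in components of size $\ell$ therefore converges in probability to $e^{-d\ell}(d\ell)^{\ell-1}/\ell!$. So $w_n\to w(d)$ in probability. Call the graph \emph{typical} if $\sqrt{n/p}\,w_n\le\sqrt\gamma\,w(d)+\eta/2$.

Fix a typical graph, and let $B\sim P_0$ have i.i.d.\ $\N(0,1/p)$ entries. The Chevet--Gordon inequality \cite{Gor} states that, for any set $T$ of unit vectors,
\[
\E\max_{x\in T}\|Bx\|\le1+p^{-1/2}\,\E\max_{x\in T}\<g,x\>.
\]
Let $T^+$ be the set of unit vectors within distance $2\delta$ of $T$. Since $\E\|B\|_{\rm op}\le b$, we obtain
\[
\E\max_{e\in T^+}\|Be\|\le\sqrt{1+\mu}-3\eta .
\]

Let $\Phi_m(B)$ be the maximum of $\sum_{a\le m}\|Be^a\|$ over orthonormal $e^1,\dots,e^m\in T^+$. If there is no such family, set $\Phi_m=0$. By orthonormality, $\Phi_m$ is $\sqrt m$-Lipschitz in the Frobenius norm. Its mean is at most $m(\sqrt{1+\mu}-3\eta)$. Let $E_m$ be the event that the graph is typical and $\Phi_m(B)\ge m(\sqrt{1+\mu}-2\eta)$. Writing $P_X$ for the law of the graph, Gaussian concentration gives
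\[
(P_X\otimes P_0)(E_m)\le e^{-pm\eta^2/2}.
\]

For a coupling $Q$ with $I_Q(X;B\mid v)\le Kn$, data processing and the chain rule give
\[
D(Q_{X,B}\|P_X\otimes P_0)\le I_Q(X;B\mid v)+\E D(P_{B\mid v}\|P_0)\le Kn+\mu p/2 .
\]
By \eqref{eq:entropy}, $Q(E_m)\le1/2$ for $m=\lceil C(1+K)\rceil$.

Suppose that the graph is typical, $\|B\|_{\rm op}\le b$ and $\dim V\ge m$. Apply Gram--Schmidt to the first $m$ selected vectors $x^a$. The resulting $e^a$ satisfy $\|e^a-x^a\|\le2\delta$. So $e^a\in T^+$ and $\|Be^a\|\ge\sqrt{1+\mu}-2\eta$, which means that $E_m$ occurs.

With probability at least $1/2-o(1)$, we therefore have $v/\sqrt n\in S$ and $\dim V<m$. The squared overlap is at least $\delta^2/(3m)$. Finally, every coupling satisfies $I(X;B\mid v)\le H(X)\le Cn\log n$. We may thus replace $K$ by $\min\{K,C\log n\}$, which proves the lower bound.

\subsection{Parameters below both thresholds}

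At $d=1$, the first three terms of the sum defining $w$ total less than $0.5067$. By Stirling's bound, the $\ell$-th term is at most $1/(\sqrt{2\pi}\,\ell^2)$. The remaining terms therefore total less than $0.1133$. Hence
\[
w(1)<0.62\sqrt{2/\pi}<0.495 .
\]
For $d\le1$, the weights $e^{-d\ell}(d\ell)^{\ell-1}/\ell!$ sum to one and are continuous in $d$. So $w$ is continuous, and $w(d)<0.495$ for some $d<1$.

Fix this $d$ and take $\mu^2=0.99\,\gamma$. As $\gamma\to0$,
\[
\frac{\sqrt{1+\mu}-1}{\sqrt\gamma}\to\frac{\sqrt{0.99}}2>0.497 .
\]
Thus \eqref{eq:width} holds for small $\gamma$, with $\lambda^2=d<1$ and $\mu^2<\gamma$.

The matching upper bound on $\OV_n(K)$ is trivial for $K<2$. For $K\ge2$ it follows from Theorem \ref{thm:square} with $m=\lfloor\min\{K/2,c\log n\}\rfloor$. \qed

\end{document}
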